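\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Optimality Proof for the Non-Smooth DASF Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The non-smooth distributed adaptive signal fusion (NS-DASF) algorithm computes a spatial filter in a sensor network from compressed data. The main result of Hovine and Bertrand on this algorithm is that its fixed points are stationary, provided that they satisfy a constraint qualification. In this paper, we give a short, self-contained proof that needs no qualification. It rests on the fact that the updating node can always leave the other nodes' filters unchanged. We also give a short proof of the accompanying convergence theorem. As printed, that theorem asks only for upper hemicontinuity of solution sets, and we show by an example that it is then false. We prove it under the continuity and compactness assumptions of the smooth DASF theory, from which it was adapted.
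\end{abstract}

\section{Introduction}

A spatial filter combines the channels of a signal linearly, with weights that optimize a design criterion. Wiener filters, beamformers and canonical correlation filters are all of this kind. When the channels belong to different nodes of a wireless sensor network, gathering them in one place is expensive, and one would rather let the nodes compute the filter together.

The DASF algorithm \cite{dasf1,dasf2} does so for smooth criteria. The nodes take turns solving a small problem built from their own signals and compressed versions of the others. Hovine and Bertrand \cite{hb} extended it to criteria with a non-smooth regularizer, assuming that the regularizer and the constraints split over the nodes. Their main result \cite[Theorem 1]{hb} is that fixed points are stationary under a constraint qualification. They then adapt a theorem of \cite{dasf2} to obtain convergence \cite[Theorem 2]{hb}. Later work treats arbitrary topologies, with a different convergence analysis \cite{hbj}, and inexact local solvers that satisfy a sufficient decrease condition \cite{inexact}.

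The proof in \cite{hb} writes the optimality conditions of each local problem in full. This requires the normal cone to the intersection of the feasible set with a subspace, and the qualification serves to split that cone into two parts. All blocks but one of the resulting condition are then discarded.

In this paper, we discard those blocks \emph{before} differentiating. A fixed point minimizes the objective in each block separately, and stationarity follows with no subspace cones, no intersection rule and no qualification. The passage from blockwise minimality to stationarity is a classical idea in block coordinate descent, see Tseng \cite{tseng}. Our contribution is to observe that it settles the question for NS-DASF. We are not aware of an earlier proof for this algorithm that avoids the qualification. We then deduce convergence, and use a construction of Powell \cite{powell} to show that the hypotheses of \cite[Theorem 2]{hb} need correcting.

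\section{Problem Statement}

There are $K$ nodes, and node $k$ observes an $M_k$-channel signal $y_k$. Let $y$ be the stacked signal and $M=\sum_kM_k$. A filter $X\in\R^{M\times Q}$ has one block $X_k\in\R^{M_k\times Q}$ per node. The filters considered in \cite{hb} minimize
\[
f(X^Ty,X^TB)+\sum_k g_k(X_k^T\Gamma_k)
\quad\text{subject to}\quad [X_k^Ty_k,X_k^TB_k]\in\mathcal X_k\ \ \forall k,
\]
where $B$ and the $\Gamma_k$ are fixed matrices, and $B_k$ is the $k$-th block row of $B$. As in the analysis of \cite{hb}, the statistics of $y$ are taken to be constant and exactly known. The problem then reads
\begin{equation}\label{eq:global}
\min_{X\in\D}\ L(X)\triangleq p(X)+q(X),\qquad
q(X)=\sum_kq_k(X_k),\qquad \D=\D_1\times\dots\times\D_K .
\end{equation}
Following \cite{hb}, $p$ is continuously differentiable, each $q_k$ is real-valued and convex (hence Lipschitz on bounded sets), and each $\D_k$ is closed. Neither $p$ nor $\D$ need be convex. The further assumption of \cite{hb} that $p$ has compact sublevel sets is not needed for our main result. All norms and inner products are the Frobenius ones.

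\section{Non-Smooth DASF}

Let $X$ be the current filter and $k$ the updating node. Every other node $l$ transmits its data compressed by $X_l$. Node $k$ may then replace its own block by any $W\in\R^{M_k\times Q}$, and each other block by $X_lG_l$ with $G_l\in\R^{Q\times Q}$. We collect its choices in $Z=[G_1^T,\dots,W^T,\dots,G_K^T]^T$ and define
\[
C_k(X)\triangleq\operatorname{BlkDiag}(X_1,\dots,I_{M_k},\dots,X_K),\qquad
J_k(X)\triangleq[I_Q,\dots,X_k^T,\dots,I_Q]^T .
\]
The choice $Z$ produces the filter $C_k(X)Z$, and the choice $J_k(X)$ produces $X$ itself. The \emph{local problem} of node $k$ has the solution set
\begin{equation}\label{eq:local}
S_k(X)\triangleq\argmin_Z\ \{L(C_k(X)Z)\ :\ C_k(X)Z\in\D\}.
\end{equation}
Starting from $X^0$, iteration $i=0,1,\dots$ of NS-DASF is as follows.
\begin{enumerate}
\item \emph{Node selection:} Set $k=(i\bmod K)+1$.
\item \emph{Local solution:} Let $Z^i$ be a point of $S_k(X^i)$ nearest to $J_k(X^i)$.\footnote{This is the tie-breaking rule of \cite[eq.~(25)]{dasf2}. In \cite{hb}, the reference point is printed with the index $i-1$, which we read as denoting the current iterate. Theorem~\ref{thm:main} and the examples of Section~\ref{sec:examples} do not depend on how ties are broken.}
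\item \emph{Update:} Set $X^{i+1}=C_k(X^i)Z^i$.
\end{enumerate}
We call $X^*$ a \emph{fixed point} if $X^0=X^*$ gives $X^i=X^*$ for all $i$.

\section{Convergence}

We first show that fixed points are stationary, and then that the iterates converge to a fixed point.

Let us recall the definitions \cite[Definition 6.3]{rw}. A vector $v$ is a \emph{regular normal} to a closed set $\mathcal C$ at $x\in\mathcal C$ if $\langle v,x'-x\rangle\le o(\|x'-x\|)$ for $x'\in\mathcal C$. The \emph{normal cone} $N_{\mathcal C}(x)$ consists of the limits of regular normals at points of $\mathcal C$ tending to $x$. As in \cite{hb}, a point $X\in\D$ is \emph{stationary} if
\begin{equation}\label{eq:stat}
0\in\nabla p(X)+\partial q(X)+N_\D(X),
\end{equation}
where $\partial$ denotes the convex subdifferential.

Our only tool is the textbook fact that minimizers are stationary \cite[Theorem 8.15]{rw}, which the proof in \cite{hb} also relies on. We include the standard penalty argument (see, e.g., \cite{bz}), so that nothing rests on a citation.

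\begin{lemma}\label{lem:fermat}
On a Euclidean space, let $\varphi$ be continuously differentiable, $\psi$ real-valued and convex, and $\mathcal C$ closed. If $\bar x$ minimizes $\varphi+\psi$ over $\mathcal C$, then $0\in\nabla\varphi(\bar x)+\partial\psi(\bar x)+N_{\mathcal C}(\bar x)$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the closed unit ball centered at $\bar x$, and let $(x_n,w_n)$ minimize
\[
\varphi(x)+\psi(w)+\|x-\bar x\|^2+n\|x-w\|^2
\]
over the compact set $(\mathcal C\cap\mathcal B)\times\mathcal B$. The minimum is at most $(\varphi+\psi)(\bar x)$. Hence $x_n-w_n\to0$, and any accumulation point $x'\in\mathcal C$ of $(x_n)$ satisfies $(\varphi+\psi)(x')+\|x'-\bar x\|^2\le(\varphi+\psi)(\bar x)$. This forces $x'=\bar x$, so $x_n,w_n\to\bar x$, and both are eventually interior to $\mathcal B$.

Minimality in $w$, a convex problem, gives $u_n\triangleq2n(x_n-w_n)\in\partial\psi(w_n)$. Minimality in $x$ and a first-order expansion show that $-\nabla\varphi(x_n)-2(x_n-\bar x)-u_n$ is a regular normal to $\mathcal C$ at $x_n$. The $u_n$ are bounded because $\psi$ is Lipschitz on $\mathcal B$. Any accumulation point $u$ of $(u_n)$ satisfies $u\in\partial\psi(\bar x)$ and $-\nabla\varphi(\bar x)-u\in N_{\mathcal C}(\bar x)$.
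\end{proof}

We can now prove the main result, which is \cite[Theorem 1]{hb} with its constraint qualification removed.

\begin{theorem}\label{thm:main}
Every fixed point $X^*$ of NS-DASF is a stationary point of problem \eqref{eq:global}.
\end{theorem}

\begin{proof}
Fix a node $k$. Its update returns $X^*$, so $X^*\in\D$, and $L(X^*)$ is the optimal value in \eqref{eq:local}. Taking $G_l=I_Q$ for all $l\ne k$, with any $W\in\D_k$, is feasible in that problem. Therefore
\[
X_k^*\ \text{ minimizes }\ W\mapsto p(X_1^*,\dots,W,\dots,X_K^*)+q_k(W)\ \text{ over }\D_k .
\]
Lemma~\ref{lem:fermat} gives $U_k\in\partial q_k(X_k^*)$ and $V_k\in N_{\D_k}(X_k^*)$ with $\nabla_kp(X^*)+U_k+V_k=0$. Stacking these blocks over $k$, we get $\nabla p(X^*)+U+V=0$.

Adding the $K$ subgradient inequalities shows that $U\in\partial q(X^*)$. Adding the $K$ inequalities that define regular normals shows that stacked regular normals to the $\D_k$ are regular normals to $\D$, and in the limit $V\in N_\D(X^*)$. This is \eqref{eq:stat}.
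\end{proof}

The removed qualification \cite[eq.~(11)]{hb} requires, for each $k$, that no nonzero $V\in N_\D(X^*)$ have $V_k=0$ and $X_l^{*T}V_l=0$ for all $l\ne k$. It excludes natural cases. For $K\ge2$, $Q=1$ and the constraint $X\ge0$, it fails at every filter with a zero entry $j$, as $V=-e_j$ shows. Theorem~\ref{thm:main} covers such sparse filters, and it gives the stationarity conclusion of \cite[Corollary 1]{hb} without the independence condition imposed there. Since the proof uses only the choice $G_l=I_Q$, it also applies to the version of the algorithm for arbitrary topologies \cite{hbj}.

We now turn to convergence. Given a sequence of iterates, we make two assumptions.
\begin{itemize}
\item[(A1)] The closed set $\Omega\triangleq\{X\in\D: L(X)\le L(X^1)\}$ is bounded.
\item[(A2)] Each $S_k$ is lower hemicontinuous on $\Omega$. That is, if $Y^j\to Y$ in $\Omega$ and $Z\in S_k(Y)$, then $\dist(Z,S_k(Y^j))\to0$.
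\end{itemize}
Both come from \cite{dasf2}, whose theorem is restated in \cite{hb}. Assumption (A1) is the counterpart of \cite[Assumption 3b]{dasf2}. It follows from the assumptions of \cite{hb} whenever $q$ is bounded below, as any norm is. Assumption (A2) is one half of the continuity that \cite[Assumption 1 and Condition 2]{dasf2} require of the local solution sets, whose data depend continuously on $X$. The footnote to \cite[Theorem 2]{hb} keeps the other half, upper hemicontinuity. We show in Section~\ref{sec:examples} that this half is not sufficient.

\begin{theorem}\label{thm:conv}
Under (A1) and (A2), every accumulation point of $(X^i)$ is a fixed point, and hence stationary. If problem \eqref{eq:global} has finitely many stationary points, or if only finitely many of them can be approached by the iterates,\footnote{This is how we read the alternative on ``reachable'' stationary points in \cite[Theorem 2]{hb}. We make no claim if one only assumes that each local problem separately has finitely many solutions.} then $(X^i)$ converges to a stationary point.
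\end{theorem}

The outline of the proof is that of \cite{dasf2}. Its last step is a known argument on isolated accumulation points \cite[Lemma 4.10]{ms}.

\begin{proof}
For $Y\in\Omega$, the choice $J_k(Y)$ is feasible in \eqref{eq:local}. The local problem thus amounts to minimizing $L$ over the intersection of the compact set $\Omega$ with a subspace containing $Y$, so $S_k(Y)$ is nonempty and closed. For the same reason, the iterates with $i\ge1$ stay in $\Omega$, and $L(X^i)$ decreases to a limit $\ell$.

Suppose that $X^i\to Y$ along an infinite set $\mathcal I$ of iterations that share the updating node $k$. We claim that
\begin{equation}\label{eq:claim}
J_k(Y)\in S_k(Y)\qquad\text{and}\qquad X^{i+1}\to Y\ \text{ along }\mathcal I .
\end{equation}
Take any $Z\in S_k(Y)$. By (A2), there are $\tilde Z^i\in S_k(X^i)$ tending to $Z$ along $\mathcal I$. Then
\[
L(C_k(Y)Z)=\lim L(C_k(X^i)\tilde Z^i)=\lim L(X^{i+1})=\ell=L(Y),
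\]
so the feasible choice $J_k(Y)$ is optimal too. Applying (A2) to this solution gives
\[
\|Z^i-J_k(X^i)\|=\dist(J_k(X^i),S_k(X^i))\le\|J_k(X^i)-J_k(Y)\|+\dist(J_k(Y),S_k(X^i))\to0 .
\]
Hence $X^{i+1}=C_k(X^i)Z^i\to C_k(Y)J_k(Y)=Y$, which proves \eqref{eq:claim}.

Every accumulation point $Y$ admits such a set $\mathcal I$. Applying \eqref{eq:claim} in turn to $\mathcal I,\mathcal I+1,\dots,\mathcal I+K-1$ gives $J_k(Y)\in S_k(Y)$ for every $k$. At $Y$, the tie-breaking rule selects exactly these solutions. Thus $Y$ is a fixed point, and it is stationary by Theorem~\ref{thm:main}.

Under either finiteness condition, there are then finitely many accumulation points. Choose one, $Y$, and a closed ball $\mathcal B$ of positive radius centered at $Y$ that contains no other. If there were a second accumulation point, we would have $X^i\in\mathcal B$ and $X^{i+1}\notin\mathcal B$ for infinitely many $i$, which we may take to share their updating node. Along these, $X^i\to Y$, so $X^{i+1}\to Y$ by \eqref{eq:claim}, a contradiction. The bounded sequence $(X^i)$ therefore converges to $Y$.
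\end{proof}

\section{Examples}\label{sec:examples}

We show that neither (A1) nor (A2) can be dropped, and that \cite[Theorem 2]{hb} fails as printed. In both examples, $Q=1$, $X_k=(a_k,x_k)^T$ and
\[
\D_k=\{X_k:a_k=1\},\qquad p(X)=\sum_ka_k^2+h(x_1,\dots,x_K).
\]
This fits the filtering model, with identity data matrices. At a feasible point, the constraints force $G_l=1$, so NS-DASF reduces to cyclic coordinate minimization in $x$. The qualification of \cite{hb} holds on all of $\D$, since no nonzero multiple of $(1,0)^T$ is orthogonal to $(1,x_l)^T$.

\paragraph{Upper hemicontinuity cannot replace (A2).}
We modify Powell's function \cite{powell} far from the origin, to make it coercive. Let $K=3$, $q=0$, $t_+=\max(t,0)$ and
\[
h(x)=\sum_{k=1}^3\phi(x_k)-x_1x_2-x_2x_3-x_3x_1,\qquad
\phi(t)=(|t|-1)_+^2+(t-2)_+^2+2(-t-2)_+^2 .
\]
The function $\phi$ is convex and continuously differentiable, and $\liminf_{|t|\to\infty}\phi(t)/t^2=2$. The cross terms are at most $\|x\|^2$ in absolute value, so $p$ has compact sublevel sets and (A1) holds.

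The stationary points solve $\phi'(x_k)+x_k=x_1+x_2+x_3$ for all $k$. The left side is strictly increasing in $x_k$, so $x=(t,t,t)$ with $\phi'(t)=2t$. This gives exactly three points, $t=-5/2$, $0$ and $3$, at which $h=-21/2$, $0$ and $-12$. In particular, the global solution is unique.

The solution sets of the global problem, and of the local problems at feasible points, are upper hemicontinuous in their data. Indeed, each of these problems minimizes a coercive function of $Z^TA$, where the data matrix $A$ has full row rank, subject to one nondegenerate affine equation per block. Let $A^j\to A$. By rescaling its blocks, we can approximate any feasible point for $A$ by feasible points for $A^j$. For large $j$, the solutions for $A^j$ therefore exist and are uniformly bounded, and their accumulation points are solutions for $A$. All the hypotheses of \cite[Theorem 2]{hb} are thus met.

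Now put $u_n=(-1)^n(1+2^{-n})$ and start from $x=(u_0,u_1,u_2)$. An update minimizes $\phi(t)-st$, where $s$ is the sum of the other two coordinates. For $0<|s|\le2$, the unique minimizer is $\operatorname{sign}(s)(1+|s|/2)$. Since $u_{n+1}+u_{n+2}=(-1)^{n+1}2^{-n-2}$, iteration $n$ replaces $u_n$ by $u_{n+3}$. The iterates from this starting point accumulate at the six points of $\{-1,1\}^3$ other than $\pm(1,1,1)$. They do not converge, and none of their accumulation points is stationary. Assumption (A2) fails where $s=0$, because the set of minimizers there is the whole interval $[-1,1]$.

\paragraph{Compact sublevel sets of $p$ cannot replace (A1).}
Let $K=2$, $r(t)=t^2e^{-t}$ and
\[
h(x)=(x_1-x_2)^2+r(x_1)+x_1,\qquad q(X)=-x_1 .
\]
Then $p$ has compact sublevel sets, and $L=2+(x_1-x_2)^2+r(x_1)$ on $\D$. The stationary points are the global minimizer $x=(0,0)$ and $x=(2,2)$. Node 2 sets $x_2=x_1$, and node 1 solves $x_1+r'(x_1)/2=x_2$. Since $r''>-2$, this solution is unique and continuous in $x_2$, so (A2) holds. But $r'<0$ on $(2,\infty)$, so from $x=(3,3)$ the coordinates increase in every round. A finite limit would be a zero of $r'$ larger than $2$. As there is none, the iterates diverge.

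\section{Conclusion and Future Work}

We have shown that the fixed points of NS-DASF are stationary because they are blockwise minimizers, and that no constraint qualification is required. Convergence follows from a bounded sublevel set, lower hemicontinuity of the local solution sets and finiteness of the set of stationary points. Our argument uses the product structure of the feasible set, so it does not cover the coupling constraints allowed in smooth DASF. It would also be useful to find easily checked substitutes for (A2), which can fail when a regularizer drives an entire block to zero.

\end{document}
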